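# A Tight Time–Regret Trade-off under Randomized SETH for Stable Dynamic Stackelberg Games with Small Menus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a *dynamic Stackelberg game*, a leader moves through a state space while facing a myopic follower whose utility is an unknown combination of $p$ known features. Lauffer et al. obtain regret of order $T^{1-1/p}$ over $T$ episodes by solving nonconvex programs. They ask whether the dependence on $p$ and the computational cost can be reduced. We determine how these two goals conflict.

We fix $p\ge3$ and consider *stable* instances, in which an incentive margin $\epsilon$ costs the leader $O(\epsilon)$. A game has a *small menu* if a bounded number of policies serves every possible follower. With unlimited computation, the regret is then bounded. Assuming the randomized strong exponential time hypothesis (SETH), we prove that expected regret $\tilde O(T^\rho)$ on these instances, for $0\le\rho<1-2/p$, has optimal running-time exponent

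$$\max\Big\{1,\ (p-1)(1-\rho)-\frac{2\rho}{p-2}\Big\}.$$

The lower bound needs only five states and a menu of two policies. We also attain expected regret $\tilde O(T^{1-2/p})$ in time nearly linear in $T$ on all stable instances, with or without a small menu.

## I. Introduction

A leader who does not know a follower's preferences has two ways to rule out a commitment. It can try the commitment and observe the response, which costs reward. It can also deduce that no possible follower would make the commitment worthwhile, which costs computation.

Lauffer, Ghasemi, Hashemi, Savas, and Topcu [1] introduced discrete-time dynamic Stackelberg games (DSGs), in which the leader's rewards and available actions depend on a Markovian state. Their learner does its deduction by solving nonconvex quadratic programs before every episode. Its regret is of order $T^{1-1/p}$. They ask whether methods for learning halfspaces could improve the dependence on $p$, and whether learning can be made computationally cheaper.

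Consider a patrol agency for which only two schedules are ever worth running, whatever the adversary wants. An agency that knows the two schedules runs the more profitable one and switches if it fails. However, the schedules are only implicit in the description of the game. We show that finding them can be so expensive that a fast learner must explore by trial and error instead.

### A. Contributions

Fix $p\ge3$ and define
$$c_p(\rho)=(p-1)(1-\rho)-\frac{2\rho}{p-2}.$$
The following statements concern expected regret on stable instances. They suppress logarithms and polynomial factors in the size of the game.

1. Let $0\le\rho<1-2/p$. Under randomized SETH, regret $T^\rho$ cannot be achieved in time $T^c$ with $1\le c<c_p(\rho)$. This holds on games where a learner with unlimited time makes at most one mistake.
2. In the same range, time $T^{\max\{1,c_p(\rho)\}}$ suffices for every game with a menu of bounded size.
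3. Regret $T^{1-2/p}$ is achievable in time $T$ without any menu. The learner plans by linear programming.

For $p\ge5$, the time exponent therefore jumps from $1$ to $2-4/p$ as the regret exponent passes below $1-2/p$. With ten features, regret $T^{0.8}$ takes nearly linear time, and any smaller exponent takes at least $T^{1.6}$. Regret $\sqrt T$ has time exponent $4.375$, and polylogarithmic regret has time exponent $9$.

### B. Related Work

Learning a commitment from best responses is studied for games without states in [2]–[4]. Zhao et al. [5] prove a regret lower bound of order $T^{(p-4)/(p-2)}$ for cooperative linear games with continuous actions, by hiding the reward in a spherical cap. Feng et al. [6] prove polynomial lower bounds for principal–agent problems with adversarial contexts. These bounds are information-theoretic, so they do not apply to games that can be learned with one mistake. Our gate state uses the hidden-cap idea.

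The closest computational results are those of Kane et al. [7], [8], who prove superpolynomial and exponential lower bounds for reinforcement learning with linear value functions. From [7] we borrow the strategy of reducing from unique satisfiability and running the learner against a simulator that does not know the solution. Their dimension grows with the input. Ours is fixed, and we determine the time exponent for each regret exponent. Hazan and Koren [9] obtain tight running-time bounds for online learning in an oracle model.

Linear and bilevel programs with a single parameter are known to be NP-hard [10], [11]. Such results do not by themselves make learning hard, because the follower's responses may reveal the parameter. We use the state space to withhold these responses. The construction also uses the pairwise variables of Sherali and Adams [12] and a compact linear description of a parabola in the manner of [13], [14].

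Our algorithm uses centroid cuts, which are familiar from contextual search [15], and the nearest-point method for approximating convex bodies due to Dudley [16] and to Bronshteyn and Ivanov [17].

### C. Organization

Section II defines the problem. Sections III and IV describe the hard games and the algorithm. Section V states and proves the two theorems. The intermediate results are proved in the appendix.

## II. Problem Definition

We use the episodic model of [1]. The state space $\mathcal S$ has $H$ layers and one initial state. At a state $s$, the leader commits to a distribution $x$ over its available actions $\mathcal A(s)$. The follower has $m$ actions and chooses an action $b$ that maximizes $\mathbb E_{a\sim x}u(a,b)$. Ties are resolved in favor of the leader's immediate reward, and then by a fixed order. The leader observes $b$, draws $a\sim x$, receives $r(s,a,b)\in[0,1]$, and moves to the next layer according to $P(s,a,b,\cdot)$.

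Let $V^*$ be the supremum of the expected reward per episode when $u$ is known. The regret is
$$R_T=TV^*-\mathbb E[\text{total reward in $T$ episodes}].$$

### A. Assumptions

**Assumption 1 (Linear utility).** We have $u(a,b)=f(a,b)\cdot\theta^*$ for a known map $f$ and an unknown unit vector $\theta^*\in\mathbb R^p$. As in [1], the matrices $\mathbf M_b$ with rows $f(a,b)$ are scaled so that $\|\mathbf M_b-\mathbf M_{b'}\|_{op}\le1$.

Everything except $\theta^*$ is known and rational. We call these data the *game* $G$ and write $|G|$ for their bit length. A learner is a randomized algorithm that receives $G$ and $T$ and outputs rational commitments. Its *running time* is the expected total over all episodes, including preprocessing. Constants may depend on $p$, and $\|\cdot\|$ is the Euclidean norm.

Write $g_{bb'}(x)=(\mathbf M_b-\mathbf M_{b'})^\top x$, so that $\|g_{bb'}(x)\|\le1$. A pair $(x,b)$ has *margin* $\epsilon$ at $\theta\in\mathbb R^p$ if $g_{bb'}(x)\cdot\theta\ge\epsilon$ for all $b'\neq b$.

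At each state, a *plan* $\sigma$ either prescribes a pair $(x_s,b_s)$ or stops. Its *nominal value* $W(\sigma)$ is the expected reward collected before stopping if the follower always plays $b_s$. Any other response is a *mistake*. After a stop or a mistake, the leader finishes the episode arbitrarily.

A plan has margin $\epsilon$ at $\theta$ if all its pairs do. Let $V^\epsilon(\theta)$ be the largest nominal value of such a plan. This is the $\epsilon$-conservative value of [1], with stopping allowed so that it is always defined. For a given $\theta$, it is computed by backward induction and linear programming.

**Assumption 2 ($L$-stability).** For all $\epsilon>0$, we have $V^*-V^\epsilon(\theta^*)\le L\epsilon$.

The regret bound of [1] rests on this inequality, which appears there as Lemma 5 with $L$ proportional to a conditioning constant. We take it as a hypothesis. The learner need not know $L$.

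The lower bound also uses the following hypothesis.

**Randomized SETH** [18]. For every $\gamma>0$, there is a clause width for which no bounded-error randomized algorithm decides satisfiability of $v$-variable CNF formulas in time $O(2^{(1-\gamma)v})$.

Calabro et al. [19] prove that this statement is equivalent to its restriction to formulas with at most one satisfying assignment.

### B. Learning with Unlimited Computation

**Definition 1 (Menu).** A *menu* for $G$ is a finite set of rational plans with the following property. Whenever $\theta\in\mathbb R^p$, $\epsilon>0$, and $V^{2\epsilon}(\theta)>0$, some plan in the set has margin $\epsilon$ at $\theta$ and nominal value at least $V^{2\epsilon}(\theta)$.

Being a menu is a property of the known data alone, so a learner with unlimited time can find one before play begins.

**Proposition 1.** *A learner that knows a menu of size $N\ge1$ can achieve $R_T\le(N-1)H$ on every stable instance.*

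**Problem 1.** Given $G$, $T$, and the promise that a menu of size at most $N$ exists, how much time is needed to achieve regret $T^\rho$?

Throughout, we write $k=p-1$ and $q=p-2$.

## III. The Hard Games

Fix integers $\beta\ge1$ and $\alpha\ge2\beta$, and put $\nu=k\alpha-2\beta$. Let $B$ be a sufficiently large power of two. We turn a CNF formula $\phi$ of bounded width on $\nu\log_2B$ variables into a game $G_\phi$. Constants in this construction may depend on $\alpha$ and $\beta$.

### A. Encoding Assignments

Divide the variables into $\nu$ equal blocks $l=(i,j)$. For $i\le q$ the index $j$ ranges over $1,\dots,\alpha$, and for $i=k$ it ranges over $2\beta+1,\dots,\alpha$. An assignment is a vector $d$ of digits $d_l\in\{0,\dots,B-1\}$. Set
$$\omega_{(i,j)}=(4B)^{-j},\qquad y_i(d)=\sum_j\omega_{(i,j)}d_{(i,j)},$$
$$\eta=(4B)^{-2\beta},\qquad \tau=\frac{(4B)^{-\alpha}}{4p},\qquad \Gamma=B^{-7}\tau .$$
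The digits after position $j$ contribute at most $(4B)^{-j}/4$. In particular, $y_i(d)\le1/4$ and $y_k(d)\le\eta/4$.

For $\theta=(z,w,1)$ with $z\in\mathbb R^q$ and $w\in\mathbb R$, define the residuals
$$e_i(d)=y_i(d)-z_i\quad(i\le q),\qquad e_k(d)=y_k(d)+\eta+w-\sum_{i\le q}z_iy_i(d).$$
Write $e_i(d)=\gamma_{i0}+\sum_l\gamma_{il}d_l$. The coefficients are affine in $(z,w)$. Let $\theta^d$ be the unique vector $(z,w,1)$ at which $e(d)=0$. It satisfies
$$\|z\|^2-w=\eta+y_k(d)\in[\eta,2\eta].\tag{1}$$
Thus the assignments are encoded in a thin shell along a paraboloid.

### B. States and Rewards

The game has $H=3$ and five states: a *root*, a *gate* in layer two, a *vault* in layer three, and a sink in each of the last two layers.

- At the root, the action *leave* pays $1-\Gamma$ and leads to the sinks. The action *enter* leads to the gate.
- At the gate, a distinguished follower action $b^*$ leads to the vault. Every other response leads to the last sink.
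- In the vault, the response $b^*$ pays $1$.

All other rewards are zero. The sinks offer only the action *leave*. Against *leave* and *enter*, the follower's utility is $\theta_p/4$ for $b^*$ and zero for its other actions.

The gate and the vault each have their own leader actions, so $u$ does not depend on the state. We describe a commitment at these states by $n$ nonnegative variables with sum at most $n$. The leader's actions are the $n+1$ vertices of this simplex, which contains $[0,1]^n$. Any utility that is affine in the variables and affine in $(z,w)$ is realized by features, with the constant terms multiplying $\theta_p$.

Both states use a system of linear constraints. We write each system as a list of inequalities $F\le0$ that includes the trivial function $F=0$. The *violation* is $\delta=\max F\ge0$.

### C. The Gate

Let $\ell=\alpha\log_2(4B)+1$. There are $n_g=q\ell$ variables $t_{ij}$, with $i\le q$ and $0\le j<\ell$. Put $t_{i\ell}=0$. The constraints are
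$$t_{ij}\le2t_{i,j-1},\qquad t_{ij}\le2-2t_{i,j-1}\qquad(1\le j\le\ell).$$
We call $\zeta=(t_{10},\dots,t_{q0})$ the *key*. The utility of $b^*$ is
$$2\zeta\cdot z-w-\sum_{i\le q}\Big(t_{i0}-\sum_{j\ge1}4^{-j}t_{ij}\Big).$$
For each $F$, another follower action has utility $2qn_gF(t)$. These other utilities do not depend on $(z,w)$.

### D. The Vault

The variables are $\mu_l(v)$ and $\mu_{ll'}(v,v')$, for ordered pairs of distinct blocks $l,l'$ and digits $v,v'$. Put $\bar d_l=\sum_vv\mu_l(v)$. For $l=(i,j)$, define
$$E_l(v)=(\gamma_{i0}+\gamma_{il}v)\mu_l(v)+\sum_{l'\ne l}\gamma_{il'}\sum_{v'}v'\mu_{ll'}(v,v').$$
The constraints are
$$\sum_v\mu_l(v)=1,\qquad\sum_{v'}\mu_{ll'}(v,v')=\mu_l(v),\qquad\sum_v\mu_{ll'}(v,v')=\mu_{l'}(v'),\tag{2}$$
$$|E_l(v)|\le\tau\mu_l(v),\tag{3}$$
$$\sum_{(l,v):\ d_l=v\text{ satisfies the clause}}\mu_l(v)\ge1\qquad\text{for each clause of }\phi.\tag{4}$$

The utility of $b^*$ is zero. For each $F$, each $i\le k$, and each sign, another action has utility $F(\mu)-B^{-3}(\tau\pm e_i(\bar d))$. The advantage of $b^*$ over the best other action is therefore
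$$A(\mu)=B^{-3}\big(\tau-\|e(\bar d)\|_\infty\big)-\delta(\mu).\tag{5}$$
Let $\mu^d$ be the vector of indicators of an assignment $d$. If $d$ satisfies $\phi$ and $\|e(d)\|_\infty\le\tau$, then $\delta(\mu^d)=0$.

To finish, we duplicate utilities other than that of $b^*$ until the gate and the vault use the same number of follower actions. We then multiply their features by $B^{-4}$. Before scaling, each feature matrix has $O(B^2)$ rows with entries $O(B^2)$, so the norm condition in Assumption 1 now holds. The follower has $O(B)$ actions, and hence $|G_\phi|\le B^4$.

## IV. The Algorithm

The algorithm has two scales, $1/(2T)\le\epsilon\le\eta\le1$. It explores by playing down to accuracy $\eta$, and it searches by computation from $\eta$ down to $\epsilon$. When $\eta=\epsilon$, no menu is used and we set $N=0$.

For a sufficiently large constant $C$, put
$$\xi=\frac{\epsilon}{CT(N+1)|\mathcal S|m},\qquad\Lambda=\log\big(T|G|(N+1)\big).$$
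Let $\bar\theta=\theta^*/\|\theta^*\|_\infty$. This vector describes the same follower and lies on a facet of $[-1,1]^p$.

### A. Epochs

The learner keeps a polytope $K$, initially $[-2,2]^p$. At the start of an *epoch*, it draws $U$ uniformly from $K$. Let $\tilde\theta$ be the midpoint of $U$ and the centroid of $K$. The *reference* $\hat\theta$ is $\tilde\theta$ rounded to $O(\Lambda)$ bits, with error at most $\xi/4$. Put $\hat V=V^\xi(\hat\theta)$.

A vector $g$ with $\|g\|\le1$ and $g\cdot\bar\theta\le0$ is *decisive* if
$$g\cdot\hat\theta\ge\xi,\qquad\text{or}\qquad g\cdot\hat\theta\ge0\ \text{ and }\ \min_{\theta\in K}g\cdot\theta\le-\epsilon/4.$$
When one of the procedures below reports a decisive vector, the learner adds the constraint $g\cdot\theta\le\xi/2$ to $K$ and starts a new epoch. Otherwise $K$ does not change.

### B. Tests

Let $J$ be a nonempty finite set of points within distance $\epsilon/8$ of $K$. A *probe for $J$* at a state is a triple $(x,b,b')$ such that $x$ is available there, $(x,b)$ has margin $0$ at $\hat\theta$, and
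$$g_{b'b}(x)\cdot\theta\ge\epsilon\qquad\text{for all }\theta\in J.$$
Probes are found by linear programming. Let $\lambda_J(\sigma)$ be the nominal probability that $\sigma$ stops at a state that has a probe for $J$. Define the *index*
$$I(J)=\max\{W(\sigma)+pH\lambda_J(\sigma):\ \sigma\text{ has margin }\xi\text{ at }\hat\theta\}.$$
This is again a backward induction over linear programs, now with a bonus for stopping.

The procedure $\mathrm{Test}(J)$ repeats a maximizing plan, and plays a probe if the plan stops at a state that has one. It ends at the first mistake or probe. Let $b''$ be the response observed at that moment.

- After a mistake at $s$, it reports $g_{b_sb''}(x_s)$, which is decisive.
- After a probe $(x,b,b')$, let $g'=g_{b'b''}(x)$. If $g'\cdot\theta\ge\epsilon/2$ for all $\theta\in J$, it returns $g'$ as a *refutation* of $J$. Note that $g'\cdot\bar\theta\le0$.
- Otherwise it reports $g=g_{bb''}(x)=g'-g_{b'b}(x)$. This vector is decisive, since $g\cdot\hat\theta\ge0$ and $g\cdot\theta<-\epsilon/2$ for some $\theta\in J$.

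### C. Stages

An epoch runs through *stages* $\Delta=H/2,H/4,\dots,H2^{-\lceil\log_2T\rceil}$. If it completes them all, it repeats the plan attaining $\hat V$ until a mistake supplies a decisive vector. Each stage has two steps.

**Step 1 (Play).** Take each facet $\Phi$ of $[-1,1]^p$ in turn and identify it with $[-1,1]^k$. Choose a $\sqrt\eta$-net $Y$ on the boundary of $[-2,2]^k$, with $|Y|=O(\eta^{-q/2})$.

For each $y\in Y$, set $\Pi=\Phi$ and repeat the following while the $k$-dimensional volume of $\Pi$ is at least $(\xi/(4k))^k$.

1. Round the centroid of $\Pi$ to a point $z\in\Phi$ with $O(\Lambda)$ bits and error at most $\xi/8$.
2. Choose a vector $g$ as follows.
   - If $z\notin K$, take the vector of a violated constraint of $K$.
   - If $z\in K$ and $I(\{z\})\ge\hat V+\Delta$, run $\mathrm{Test}(\{z\})$ and take its refutation.
   - Otherwise call $z$ *quiet* and take $g=(z-y)/(3k)$.
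3. Add the constraint $g\cdot\theta\le g\cdot z-\xi/8$ to $\Pi$.

If this loop finds a quiet point, let $z_y$ be the one nearest to $y$, and define the thin disc
$$Z_y=\{\theta\in\Phi:\ \|\theta-z_y\|\le3\sqrt\eta,\ \ |(y-z_y)\cdot(\theta-z_y)|\le5\eta\}.$$

**Step 2 (Compute).** Skip this step if $\eta=\epsilon$. Otherwise tile the facets by cubes of side $\Theta(\epsilon)$ and diameter at most $\epsilon/4$.

Cover each $Z_y$ by these cells, scanning in columns along the coordinate where $y-z_y$ is largest in absolute value. That value is at least $1$, so there are $O((\sqrt\eta/\epsilon)^q)$ columns of $O(\eta/\epsilon)$ cells. Over all discs, this gives
$$O(\eta\,\epsilon^{-k})\ \text{cells}.\tag{6}$$
Keep the cells that meet $K$. Let $\mathcal L$ be the list of their centers $\theta$ that satisfy $V^{2\epsilon}(\theta)\ge\hat V+\Delta$.

By the $\varepsilon$-net theorem [20], there is a constant $n_0=n_0(p)$ with the following property. With probability at least $1/2$, a sample of $n_0$ independent uniform points from a finite subset of $\mathbb R^p$ meets every halfspace that contains at least half of the subset.

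Repeat the following $\lceil CN^{n_0+1}\Lambda\rceil$ times, or until $\mathcal L$ is empty. Draw such a sample $J$ from $\mathcal L$. If $I(J)\ge\hat V+\Delta$, run $\mathrm{Test}(J)$ and use its refutation $g'$ to delete every $\theta\in\mathcal L$ with $g'\cdot\theta\ge\epsilon/2$.

## V. Regret Analysis

**Theorem 1.** *Assume randomized SETH. Fix $p\ge3$, $0\le\rho<1-2/p$, $1\le c<c_p(\rho)$, and $D\ge1$. No learner has running time at most $|G|^DT^c$ and regret at most $|G|^DT^\rho$ for all $T$ on all $4p$-stable instances with $p$ features, five states, $H=3$, and a menu of size two.*

**Theorem 2.** *Fix $p\ge3$ and let $T\ge2$.*

*(a) There is a learner with running time $T\cdot\mathrm{poly}(|G|,\log T)$ that, on every $L$-stable instance, satisfies*
$$R_T=O\big((L+H\log^3(T|G|))\,T^{1-2/p}\big).$$

*(b) For each rational $0\le\rho<1-2/p$, there is a learner that receives $N\geq 1$ and has running time $T^{\max\{1,c_p(\rho)\}}\,\mathrm{poly}(N,|G|,\log T)$. On every $L$-stable instance whose game has a menu of size at most $N$, it satisfies*
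$$R_T=O\big((L+HN^{O(1)}\log^3(T|G|))\,T^\rho\big).$$

**Remark 1.** By Proposition 1, the instances in Theorem 1 admit regret at most $3$ when time is unlimited. The lower bound is thus entirely computational.

**Remark 2.** Theorem 1 implies that a learner with time exponent $c\ge1$ has regret exponent at least $1-(c+2)/(p-1)$. If $c$ does not grow with $p$, the form $T^{1-O(1/p)}$ of the bound in [1] cannot be avoided, even on these instances.

### A. Proof Outline

Both theorems come from the same count. About $\eta^{-q/2}$ costly trials confine the troublesome parameters to a shell of thickness $\eta$ around a convex set. Regret $T^\rho$ allows $\eta=T^{-2\rho/q}$ and requires accuracy $\epsilon=T^{\rho-1}$. At this accuracy, the shell contains $\eta\epsilon^{-k}=T^{c_p(\rho)}$ points.

The algorithm inspects these points by computation and uses the menu to refute them in large groups. The hard game encodes an assignment in each point. Responses in the vault could reveal the satisfying assignment, but the learner sees them only after it has passed the gate. Passing the gate in few attempts already determines many digits of that assignment.

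### B. Proof of Theorem 1

The first two lemmas describe utilities before the scaling by $B^{-4}$. They hold for every $\theta=(z,w,1)$.

**Lemma 1.** *At the gate, the advantage of $b^*$ over the best other action is at most $\|z\|^2-w-\|\zeta-z\|^2$. For each assignment $d$, there is a commitment with key $(y_1(d),\dots,y_q(d))$ that attains equality for all $(z,w)$.*

**Lemma 2.** *If $A(\mu)\ge0$, there is a satisfying assignment $d$ with $\|e(d)\|_\infty\le\tau$ and $A(\mu^d)\ge A(\mu)$.*

These lemmas place the game in the required class.

**Lemma 3.** *Suppose that $\phi$ has exactly one satisfying assignment $d$. Then $G_\phi$ has a menu of size two. With $\theta^*=\theta^d/\|\theta^d\|$, the instance is $4p$-stable and $V^*=1$.*

*Proof of Theorem 1.* Suppose that such a learner exists. Choose a rational $\rho'\in(\rho,1-2/p)$ with $c<c_p(\rho')$. Let $h$ be a large integer such that
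$$\alpha=(1-\rho')h\qquad\text{and}\qquad\beta=\rho'h/q$$
are integers. Then $\alpha\ge2\beta$ and $\nu=c_p(\rho')h$.

Let $\phi$ have bounded width and at most one satisfying assignment. By adding fewer than $\nu$ variables fixed by unit clauses, we may assume that it has $\nu\log_2B$ variables. Put $T=B^h$ and $R=B^{4D}T^\rho$. Since $T\Gamma=\Omega(B^{\rho'h-7})$, a large enough $h$ gives $T\Gamma>10R$ for all large $B$.

Run the learner on $G_\phi$ for at most $10B^{4D}T^c$ steps against a simulated follower. This follower plays $b^*$ at the root and the sinks. At the gate, it plays the first best action among those other than $b^*$, which can be computed without knowing $(z,w)$. Record the keys of the first $\lfloor10R\rfloor+1$ visits to the gate.

Suppose that $\phi$ has a satisfying assignment $d$, and consider the real interaction with the follower $\theta^d/\|\theta^d\|$. The difference between $T$ and the total reward is nonnegative. By Lemma 3 and Markov's inequality, with probability at least $4/5$ this difference is at most $10R$ and the learner stays within the step limit.

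An episode in which the gate does not open loses at least $\Gamma$, and a failed visit to the gate loses $1$. On the event above, the gate therefore opens within the first $\lfloor10R\rfloor+1$ visits. The real and simulated interactions can be coupled to agree until that response. So the key $\zeta$ that first opens the gate is among the recorded keys.

By Lemma 1 and (1), this key satisfies $|\zeta_i-y_i(d)|\le\sqrt{2\eta}$ for all $i\le q$. The first $\beta$ digits of $y_i(d)$ form a multiple of $\sqrt\eta$ that lies within $2\sqrt\eta$ of $\zeta_i$, which leaves at most five possibilities. Each key is thus compatible with at most $5^qB^{\nu-q\beta}$ assignments.

Check these assignments for all recorded keys, and accept if one satisfies $\phi$. This procedure never accepts an unsatisfiable formula, and it accepts a satisfiable one with probability at least $4/5$. Its expected time is
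$$B^{O(D)}\big(B^{ch}+B^{\nu-(\rho'-\rho)h}\big),$$
where the exponent $O(D)$ does not depend on $h$ or on the clause width. For large $h$ this is $O(B^{\nu-1})$, which is $O(2^{(1-1/\nu)v})$ for $v$ variables. Since $\nu$ does not depend on the width, this contradicts randomized SETH by [19]. ∎

### C. Proof of Theorem 2

Let $\sigma^\circ$ attain $V^\circ=V^{3\epsilon}(\bar\theta)$. Passing from $\theta^*$ to $\bar\theta$ only enlarges positive margins, so
$$V^*-V^\circ\le3L\epsilon.\tag{7}$$

Fix a menu if $N>0$. Let $\mathcal F$ be the set of vectors $g_{b_sb'}(x_s)$, with $b'\ne b_s$, that arise from $\sigma^\circ$ and from the menu plans. Then $|\mathcal F|\le(N+1)|\mathcal S|m$. Call an epoch *generic* if no $g\in\mathcal F$ satisfies both $\max_{\theta\in K}g\cdot\theta\ge\epsilon/2$ and $0\le g\cdot\hat\theta<\xi$.

**Lemma 4.** *There are $O(\Lambda)$ epochs. Conditional on the past, each is generic with probability at least $1-1/T$.*

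The index takes the place of the nonconvex optimistic value of [1]. The next lemma shows that it is optimistic over convex hulls.

**Lemma 5.** *In a generic epoch, let $\sigma$ be $\sigma^\circ$ or a menu plan.*

*(i) If $\sigma$ has margin $\epsilon$ at every point of $J$, then $I(J)\ge W(\sigma)$.*

*(ii) If $\sigma$ has margin $\epsilon$ at a convex combination of $\theta_1,\dots,\theta_p\in K$, then $\max_iI(\{\theta_i\})\ge W(\sigma)$.*

Step 1 locates $\bar\theta$ relative to the quiet points.

**Lemma 6.** *Suppose that Step 1 is completed on a facet containing $\bar\theta$. Then every $z_y$ on that facet exists, and $\bar\theta$ is within distance $\eta$ of their convex hull $Z$. If $\bar\theta\notin Z$, then $\bar\theta\in Z_y$ for some $y$.*

Say that a *failure* occurs when an epoch is not generic, or when Step 2 uses all its repetitions and leaves $\mathcal L$ nonempty.

**Lemma 7.** *A failure occurs with probability $O(\Lambda^2/T)$. If stage $\Delta$ is completed before any failure, then $V^\circ<\hat V+\Delta$.*

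A test may last for many episodes, but it incurs regret only in proportion to its chance of ending.

**Lemma 8.** *Suppose that $V^\circ\le\hat V+2\Delta$ and $I(J)\ge\hat V+\Delta$. If an episode of $\mathrm{Test}(J)$ ends the test with probability $\pi$, its expected reward is at least $V^\circ-(2p+1)H\pi$.*

*Proof of Theorem 2.* Before any failure, $V^\circ\le\hat V+2\Delta$ holds throughout stage $\Delta$. This is trivial in the first stage of an epoch and follows from Lemma 7 in later stages. Summing Lemma 8 over episodes, the expected shortfall from $V^\circ$ during tests is at most $(2p+1)H$ times the maximum number of tests.

Each loop in Step 1 has $O(\Lambda)$ rounds, as shown in the proof of Lemma 6. There are $O(\Lambda^2)$ stages in total, and hence $O((\eta^{-q/2}+N^{n_0+1})\Lambda^3)$ tests.

After the last stage of an epoch, an episode falls short of $V^\circ$ by at most $H/T$ plus $H$ times the probability of a mistake. Each such mistake ends the epoch, so these episodes contribute $O(H\Lambda)$. Failures contribute $O(H\Lambda^2)$. With (7), we obtain
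$$R_T\le3L\epsilon T+O\big(H(\eta^{-q/2}+N^{n_0+1})\Lambda^3\big).\tag{8}$$

It remains to bound the time. The polytopes $K$ and $\Pi$ have fixed dimension and $O(\Lambda)$ facets. Their volumes, centroids, and rounded uniform samples are obtained by triangulation. Commitments are chosen as vertices of polytopes defined by $G$ and by points with $O(\Lambda)$ bits, so bit lengths do not accumulate. By (6), the running time is
$$(T+\eta^{-q/2}+\eta\epsilon^{-k})\,\mathrm{poly}(N,|G|,\log T),\tag{9}$$
where the third term is absent if $\eta=\epsilon$.

For (a), take $\eta=\epsilon=T^{-2/p}$. For (b), take $\epsilon=T^{\rho-1}$ and $\eta=T^{-2\rho/q}$. Then $\epsilon\le\eta$, $\eta^{-q/2}=T^\rho$, and $\eta\epsilon^{-k}=T^{c_p(\rho)}$. In both cases, round the scales down to powers of two and substitute into (8) and (9). ∎

## VI. Conclusions

Under randomized SETH, a DSG can be learnable with one mistake and still force regret close to the bound of [1] on every fast learner. For stable games with bounded menus and fixed $p\ge3$, we determined the exponent at which computation can replace exploration.

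### A. Future Work

*a) Other easy games:* Theorem 2(b) requires a small menu. We do not know whether the same running time suffices for every game on which some learner has small regret.

*b) The role of the state:* The lower bound places the vault behind the gate. The trade-off for games with a single state remains open.

*c) Growing dimension:* Our constants, and the degrees of the polynomial factors in Theorem 2, depend on $p$. It would be useful to make part (a) polynomial in $p$ as well.

## Appendix

### Proof of Proposition 1

We may assume $V^*>0$. Let $\epsilon\to0$ in Assumption 2 and Definition 1. Since the menu is finite, one of its plans has positive margin at $\theta^*$ and nominal value at least $V^*$. This plan never makes a mistake.

Play the plans in order of decreasing nominal value, moving on after each mistake. There are at most $N-1$ mistakes, and every plan played has nominal value at least $V^*$. The regret of an episode is at most $H$ times its probability of a mistake. ∎

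### Proof of Lemma 1

Let $\psi(s)=s-s^2$ and $\chi(s)=s+\psi(s)=1-(1-s)^2$. For every real $s$,
$$\chi(\min\{2s,2-2s\})=4\psi(s).$$
For $s\in[0,n_g]$, the minimum lies in $[-2n_g,1]$. The function $\chi$ is increasing on $(-\infty,1]$, and $\chi'\le6n_g$ on $[-2n_g,\infty)$. Since the constraints are violated by at most $\delta$,
$$t_{ij}+\psi(t_{ij})\le4\psi(t_{i,j-1})+6n_g\delta.$$
Multiply by $4^{-j}$, sum over $1\le j\le\ell$, and use $t_{i\ell}=0$. This gives
$$t_{i0}^2\le t_{i0}-\sum_{j\ge1}4^{-j}t_{ij}+2n_g\delta.$$
The best action other than $b^*$ has utility $2qn_g\delta$. Summing over $i$ therefore bounds the advantage by $2\zeta\cdot z-w-\|\zeta\|^2$, as claimed.

For equality, take $t_{i0}=y_i(d)$ and $t_{ij}=\min\{2t_{i,j-1},2-2t_{i,j-1}\}$. The initial value is a multiple of $2^{-(\ell-1)}$ in $[0,1]$. The sequence thus stays in $[0,1]$ and is zero at $j=\ell$. Hence $\delta=0$, and each inequality above is an equality. ∎

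### Proof of Lemma 2

By (5), we have $\|e(\bar d)\|_\infty\le\tau$ and $\delta\le B^{-3}\tau$. Constraint (2) gives $\bar d_l\le2(B-1)$, so $0\le y_i(\bar d)\le1/2$. It follows that $|z_i|\le1$ and $w=O(1)$. Consequently, $|\gamma_{il}|\le\omega_l$ for all $i$ and $l$.

Order the blocks lexicographically. We choose the digits $d_l$ inductively so that
$$X_l:=\omega_l\sum_v|v-d_l|\,\mu_l(v)=O(B^2\delta).\tag{10}$$
Let $l=(i,j)$ and $t=\gamma_{i0}+\sum_{l'<l}\gamma_{il'}d_{l'}$. Since $\gamma_{il}=\omega_l$, we compare $E_l(v)$ with $(t+\omega_lv)\mu_l(v)$.

By (2), an earlier block $l'$ contributes to their difference at most
$$\omega_{l'}\sum_{v'}|v'-d_{l'}|\,\mu_{ll'}(v,v')+B\delta$$
in absolute value. Summed over $v$, this is at most $X_{l'}+2B^2\delta$, again by (2). The later blocks with a nonzero coefficient are $(i,j')$ with $j'>j$. Together they contribute at most $\omega_l(\mu_l(v)+\delta)/4$.

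Using (3) and $\tau\le\omega_l/8$, we obtain
$$\Big(|t+\omega_lv|-\tfrac38\omega_l\Big)\mu_l(v)\le\mathrm{err}(v),$$
where $\mathrm{err}(v)\ge0$ and $\sum_v\mathrm{err}(v)\le\sum_{l'<l}X_{l'}+O(B^2\delta)$.

Let $d_l$ be a digit that minimizes $|t+\omega_lv|$. The triangle inequality gives $|t+\omega_lv|\ge\omega_l|v-d_l|/2$. For $v\ne d_l$, the factor in parentheses is therefore at least $\omega_l|v-d_l|/8$. Thus
$$X_l\le8\sum_{l'<l}X_{l'}+O(B^2\delta).$$
The number of blocks is constant, so (10) follows.

Suppose that $d$ fails a clause. Every pair $(l,v)$ in the corresponding constraint (4) then has $v\ne d_l$. Hence
$$1-\delta\le\sum_lX_l/\omega_l=O(B^2\delta/\tau)=O(1/B),$$
which is false for large $B$. So $d$ satisfies $\phi$.

Finally, $\omega_l|\bar d_l-d_l|\le X_l+B\delta$. For large $B$, this gives
$$\|e(d)\|_\infty\le\|e(\bar d)\|_\infty+B^3\delta=\tau-B^3A(\mu)\le\tau.$$
Therefore $\delta(\mu^d)=0$ and $A(\mu^d)=B^{-3}(\tau-\|e(d)\|_\infty)\ge A(\mu)$. ∎

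### Proof of Lemma 3

Let $\sigma_0$ leave at the root and then stop. Let $\sigma_1$ enter, use the commitment of Lemma 1 for $d$ at the gate, and play $\mu^d$ in the vault. Both plans predict $b^*$ wherever they act, and they stop at all other states. Their nominal values are $1-\Gamma$ and $1$. No plan has nominal value above $1$.

Consider a plan with positive nominal value and margin $\epsilon>0$ at some $\theta$. It acts at the root, where the actions other than $b^*$ are tied with one another. Hence it predicts $b^*$ there, and $\theta_p\ge4\epsilon$. Rescale $\theta$ and $\epsilon$ so that $\theta_p=1$.

If the plan does not predict $b^*$ in the vault, its nominal value is at most $1-\Gamma$, and $\sigma_0$ has margin $\epsilon$.

Otherwise, Lemma 2 and the uniqueness of $d$ show that $\sigma_1$ has margin $\epsilon$ in the vault and that $\|e(d)\|_\infty\le\tau$. Also, (5) gives $\epsilon\le\Gamma$. By Lemma 1, the advantage of $b^*$ at the gate under $\sigma_1$ is
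$$B^{-4}\Big(\eta+y_k(d)-e_k(d)-\sum_{i\le q}y_i(d)e_i(d)\Big)\ge B^{-4}(\eta-k\tau)\ge\Gamma,$$
because $\eta\ge4p\tau$. So $\sigma_1$ has margin $\epsilon$, and $\{\sigma_0,\sigma_1\}$ is a menu.

At $\theta^d$, the plans $\sigma_0$ and $\sigma_1$ have margins $1/4$ and $\Gamma$. In particular, $V^*=1$. Since $\|\theta^d\|\le p$, the difference $1-V^\epsilon(\theta^*)$ is zero for $\epsilon\le\Gamma/p$, at most $\Gamma$ for $\epsilon\le1/(4p)$, and always at most $1$. It is therefore at most $4p\epsilon$. ∎

### Proof of Lemma 4

We use two facts about a convex body $K\subset\mathbb R^p$.

- Every halfspace containing the centroid contains at least a third of the volume [21].
- If the values of $g\cdot\theta$ on $K$ span an interval of length $\ell$, then $g\cdot U$ has density at most $p/\ell$ for $U$ uniform in $K$. To see this, join a section of $K$ to a minimizer and to a maximizer of $g\cdot\theta$, and add the volumes of the two cones.

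Let $g$ be decisive. Let $K^+$ be the part of $K$ where $g\cdot\theta$ is at least its value at the centroid. The set $(K^++U)/2$ lies in $K$ and has at least a fraction $2^{-p}/3$ of its volume. On this set,
$$g\cdot\theta\ge g\cdot\tilde\theta\ge g\cdot\hat\theta-\xi/4.$$
If $g\cdot\hat\theta\ge\xi$, the update removes the whole set. In the other case, it removes all of the set outside the slab $-\xi/4\le g\cdot\theta\le\xi/2$. The range of $g\cdot\theta$ on $K$ is then at least $\epsilon/8$, so the slab holds a fraction at most $6p\xi/\epsilon\le2^{-p}/6$ of $K$.

Every update thus removes a constant fraction of the volume. The ball of radius $\xi/2$ around $\bar\theta$ is never cut, so there are $O(\log(1/\xi))=O(\Lambda)$ epochs.

Now fix $g\in\mathcal F$ with $\max_Kg\cdot\theta\ge\epsilon/2$. The event $0\le g\cdot\hat\theta<\xi$ implies $g\cdot\tilde\theta\in[-\xi/4,5\xi/4]$. This is possible only if the range of $g\cdot\theta$ on $K$ is at least $\epsilon/4$, and it confines $g\cdot U$ to an interval of length $3\xi$. Its probability is at most $12p\xi/\epsilon$. A union bound over $\mathcal F$ completes the proof. ∎

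### Proof of Lemma 5

In both cases, every vector $g\in\mathcal F$ that arises from $\sigma$ has $\max_Kg\cdot\theta\ge\epsilon/2$. By genericity, at each state where $\sigma$ acts, either $(x_s,b_s)$ has margin $\xi$ at $\hat\theta$, or $b_s$ is not a best response under $\hat\theta$.

Let $S'$ be the set of states of the second kind, and let $\sigma'$ be $\sigma$ modified to stop on $S'$. Then $\sigma'$ has margin $\xi$ at $\hat\theta$. If $\lambda$ is its nominal probability of stopping in $S'$, then
$$W(\sigma)\le W(\sigma')+H\lambda.$$

For $s\in S'$, let $b\ne b_s$ be a best response to $x_s$ under $\hat\theta$. In case (i), the triple $(x_s,b,b_s)$ is a probe for $J$, so $\lambda_J(\sigma')\ge\lambda$.

In case (ii), the inequality $g_{b_sb}(x_s)\cdot\theta\ge\epsilon$ holds at the convex combination, and hence at some $\theta_i$. Every state of $S'$ therefore has a probe for one of the $p$ singletons. It follows that $\lambda_{\{\theta_i\}}(\sigma')\ge\lambda/p$ for some $i$.

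In either case, the relevant index is at least $W(\sigma')+H\lambda\ge W(\sigma)$. ∎

### Proof of Lemma 6

Each round of a loop in Step 1 either empties $\Pi$ or keeps only points on one side of a hyperplane through its centroid. By [21], the loop ends after $O(\Lambda)$ rounds on every facet.

Now let $\bar\theta\in\Phi$ and fix $y$. Some round must have $g\cdot(z-\bar\theta)<\xi/2$. Otherwise a cube in $\Phi$ of side $\xi/(4k)$ with a corner at $\bar\theta$ would survive all the cuts, and the loop would not end.

Violated constraints and refutations both satisfy $g\cdot(z-\bar\theta)\ge\xi/2$. So the point $z$ in this round is quiet, and
$$\|y-z\|^2-\|y-\bar\theta\|^2\le2(z-y)\cdot(z-\bar\theta)<3k\xi\le\eta.$$
Thus $z_y$ exists, and $Q_y:=\|y-z_y\|^2-\|y-\bar\theta\|^2\le\eta$ for every $y\in Y$.

Suppose that $\bar\theta\notin Z$. Let $\mathbf n$ be the unit vector pointing from the nearest point of $Z$ toward $\bar\theta$. The ray $\bar\theta+t\mathbf n$ meets the boundary of $[-2,2]^k$ at some $t\ge1$. Choose $y=\bar\theta+t\mathbf n+\mathbf e\in Y$ with $\|\mathbf e\|\le\sqrt\eta$, and put $\mathbf v=\bar\theta-z_y$. Then $\mathbf n\cdot\mathbf v\ge\operatorname{dist}(\bar\theta,Z)>0$, and
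$$Q_y=\|\mathbf v+\mathbf e\|^2-\|\mathbf e\|^2+2t\,\mathbf n\cdot\mathbf v.$$
This identity gives $Q_y\ge-\eta$. Combined with $Q_y\le\eta$, it also gives $\operatorname{dist}(\bar\theta,Z)\le\eta$ and $\|\mathbf v\|\le3\sqrt\eta$. Finally, $2(y-z_y)\cdot\mathbf v=Q_y+\|\mathbf v\|^2$ has absolute value at most $10\eta$. Hence $\bar\theta\in Z_y$. ∎

### Proof of Lemma 7

Consider a repetition of Step 2 in a generic epoch. Assign each $\theta\in\mathcal L$ to a menu plan that has margin $\epsilon$ at $\theta$ and nominal value at least $\hat V+\Delta$. The largest class $\mathcal C$ has at least $|\mathcal L|/N$ members. With probability at least $N^{-n_0}/2$, the sample $J$ lies in $\mathcal C$ and meets every halfspace that contains at least half of $\mathcal C$.

On this event, Lemma 5(i) shows that the test is run. It either ends the epoch or returns a refutation $g'$. In the latter case, the halfspace $\{g'\cdot\theta<\epsilon/2\}$ misses $J$, so at least half of $\mathcal C$ is deleted.

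The list initially has $O(T^k)$ points, so $O(N\Lambda)$ such events empty it. By a Chernoff bound, Step 2 causes a failure with probability at most $1/T$ when $C$ is large. Lemma 4 and a union bound over the $O(\Lambda^2)$ stages prove the first claim.

Now suppose that stage $\Delta$ is completed before any failure. If $\operatorname{dist}(\bar\theta,Z)\le\epsilon$, then $\sigma^\circ$ has margin $2\epsilon$ at a point of $Z$. By Carathéodory's theorem, that point is a convex combination of $p$ quiet points. Lemma 5(ii) gives $V^\circ<\hat V+\Delta$.

Otherwise, Lemma 6 shows that $\eta>\epsilon$ and that $\bar\theta$ lies in a cell kept in Step 2. The center $\theta_0$ of this cell is within $\epsilon/8$ of $\bar\theta$. Every refutation has $g'\cdot\theta_0\le\epsilon/8$, so $\theta_0$ cannot be deleted. Since the list was emptied, $\theta_0$ was never on it. Therefore $V^\circ\le V^{2\epsilon}(\theta_0)<\hat V+\Delta$. ∎

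### Proof of Lemma 8

Let $\sigma$ attain $I(J)$. Couple its nominal and actual trajectories until the first mistake. The actual expected reward is at least $W(\sigma)-H\pi$.

If the nominal trajectory stops at a state with a probe, the actual trajectory contains a mistake or a probe. Hence $\lambda_J(\sigma)\le\pi$. Since $W(\sigma)\le\hat V$,
$$V^\circ\le\hat V+2\Delta\le2I(J)-\hat V\le W(\sigma)+2pH\lambda_J(\sigma)\le W(\sigma)+2pH\pi.$$
Combining this with the bound on the reward proves the lemma. ∎
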